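\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Non-monotone Submodular Secretary Problem with Shortlists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the submodular secretary problem with shortlists, items arrive in random order. An algorithm decides on arrival which items to put on a shortlist, and it is credited with the best feasible subset of that list. Agrawal, Shadravan and Stein obtained the competitive ratio $1-1/e-\epsilon-O(1/k)$ for monotone functions under a cardinality constraint $k$. For functions that need not be monotone, the best ratio known so far is $1/2$. Does the ratio $1-1/e$ require monotonicity?

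We show that it does not. For every non-negative submodular function and every matroid of rank $k$, our algorithm achieves the optimal ratio $1-1/e-\epsilon$, using a shortlist of size $2^{O_\epsilon(k)}$ and time linear in the number of items. The exponential size is necessary in this generality: with a shortlist of size $2^{o(k)}$, no algorithm beats $1/2$ by a constant, even with unlimited computation. Our algorithm also runs in the random order streaming model, with memory independent of the length of the stream.

Under a cardinality constraint, we show in addition that a shortlist of size $O(k)$ suffices for a ratio of $1/2+c$, where $c>0$ is an absolute constant. Streaming algorithms with memory polynomial in $k$ cannot achieve this.
\end{abstract}

\section{Introduction}

The \emph{secretary problem} asks for the best of $n$ items that are shown one at a time in random order, each item being accepted or lost on the spot. The optimal success probability tends to $1/e$ \cite{dynkin}. If $k$ items may be accepted and their values add up, the optimal competitive ratio tends to $1$ as $k$ grows \cite{kleinberg}. Bateni, Hajiaghayi and Zadimoghaddam \cite{bhz} and Gupta, Roth, Schoenebeck and Talwar \cite{grst} replaced the sum by a submodular function. They considered both monotone and non-monotone functions, and both cardinality and matroid constraints.

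\paragraph{The model: shortlists.}
Agrawal, Shadravan and Stein \cite{ass} let the algorithm postpone part of its decision. It keeps a \emph{shortlist} that may be larger than a feasible set, and it makes its final choice from that list after the last arrival. Their main theorem gives the ratio $1-1/e-\epsilon-O(1/k)$ for monotone functions under a cardinality constraint, with a shortlist of size $2^{\mathrm{poly}(1/\epsilon)}k$. Later work shortened the list \cite{shadravan,lrvz}. Abdi et al.\ \cite{abdi} recently showed that, for large $k$, the same ratio is attainable with no shortlist at all.

The remaining room in that theorem therefore lies in its hypotheses. If the function is not monotone, as with cut functions, an algorithm without a shortlist cannot even reach $1/2$ \cite{abdi}. With a shortlist, the best known ratio is $1/2$, due to Rubinstein and Zhao \cite{rz}, who also proved that $1/2$ is a barrier for streaming algorithms with small memory. Can a shortlist whose size is independent of $n$ get past $1/2$? Can it reach $1-1/e$?

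We answer both questions positively, for all matroids, and we show that the shortlist has to be exponential in the rank. For a cardinality constraint, we pass $1/2$ with a shortlist of linear size.

\subsection{Problem Definition}

Let $\mathcal U$ be a fixed set of $n$ items, let $f:2^{\mathcal U}\to\mathbb R_{\ge0}$ be submodular, and let $\M$ be a matroid on $\mathcal U$ of rank at most $k$. We do not assume that $f$ is monotone. A cardinality constraint is the case in which all sets of at most $k$ items are independent. For $X\subseteq\mathcal U$, let $\OPT(X)$ be the largest value of an independent subset of $X$. Write $\OPT=\OPT(\mathcal U)=f(S^*)$, where $S^*$ is a fixed optimal set.

The items arrive in uniformly random order. The algorithm knows $n$ and $k$. It may query the value and the independence of any set of items that have arrived, at unit cost. When an item arrives, the algorithm decides irrevocably whether to add it to the shortlist $A$. It has \emph{competitive ratio} $\rho$ with a shortlist of size $\eta$ if $|A|\le\eta$ always holds and $\Ex[\OPT(A)]\ge\rho\cdot\OPT$ on every instance.

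In the \emph{random order streaming} model, the algorithm may discard stored items, but it can query and output only items that it currently stores. The resource measured there is memory.

We write $\Delta_h(X|Y)=h(X\cup Y)-h(Y)$ for a set function $h$. We write $X(p)$ for a random subset of $X$ that contains each item independently with probability $p$.

\subsection{Our Results}

Our main result extends the ratio of \cite{ass} to all non-negative submodular functions and all matroids, without the $O(1/k)$ term.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1/2)$ there is an online algorithm (Algorithm~\ref{alg:main}) with competitive ratio $1-1/e-\epsilon$ for every non-negative submodular function and every matroid of rank at most $k$. Its shortlist has size $(1/\epsilon)^{O(k/\epsilon^2)}$. Its running time, including the final choice, is $2^{O_\epsilon(k)}n$.
\end{theorem}

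No shortlist of size independent of $n$ allows a constant above $1-1/e$ (Remark~\ref{rem:opt}). The algorithm stores little besides its shortlist, which gives the next result.

\begin{theorem}\label{thm:stream}
In the setting of Theorem~\ref{thm:main}, there is a single-pass random order streaming algorithm with approximation ratio $1-1/e-\epsilon$ that stores $(1/\epsilon)^{O(k/\epsilon^2)}$ items and numbers.
\end{theorem}

The shortlist in Theorem~\ref{thm:main} is much longer than the one needed for monotone functions under a cardinality constraint. This cannot be avoided, even for a ratio just above $1/2$.

\begin{theorem}\label{thm:hard}
For every $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ such that, for all sufficiently large $k$, every online algorithm with a shortlist of size at most $2^{c_\epsilon k}$ has competitive ratio at most $1/2+\epsilon$. This holds with unlimited computation and memory. It holds even if $f$ is a modular function plus a directed cut function and $\M$ is a partition matroid with two parts.
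\end{theorem}

Thus, for every fixed ratio strictly between $1/2$ and $1-1/e$, the smallest sufficient shortlist has size $2^{\Theta(k)}$. The second part of the matroid is essential in Theorem~\ref{thm:hard}, as our last result shows.

\begin{theorem}\label{thm:card}
There is an absolute constant $c>0$ and an online algorithm with a shortlist of size $O(k)$ that has competitive ratio $1/2+c$ for every non-negative submodular function under a cardinality constraint $k$.
\end{theorem}

The constant $c$ that we obtain is very small, and the algorithm of Theorem~\ref{thm:card} remembers all past items and uses exhaustive search. We do not know whether a shortlist of size $O_\epsilon(k)$ can give $1-1/e-\epsilon$ for non-monotone functions under a cardinality constraint.

\subsection{Comparison to related work}

Table~\ref{tab} lists the closest results. To our knowledge, no ratio above $1/2$ was known for general non-negative submodular functions with a shortlist, or in one pass with memory independent of $n$, even under a cardinality constraint.

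\begin{table}[h]
\centering\small
\begin{tabular}{|llllll|}
\hline
 & Model & Function & Constraint & Ratio & List or memory\\
\hline
\cite{ass} & shortlist & monotone & cardinality & $1-1/e-\epsilon-O(1/k)$ & $O_\epsilon(k)$\\
\cite{abdi} & no shortlist & monotone & cardinality & $1-1/e-o(1)$ & --\\
\cite{abdi} & no shortlist & general & matroid & $0.28121$ & --\\
\cite{lrvz} & both & general & cardinality & $1/e-\epsilon$ & $O_\epsilon(k)$\\
\cite{rz} & both & general & cardinality & $1/2-\epsilon-O(1/k)$ & $\tilde O_\epsilon(k^2)$\\
\cite{alaluf} & streaming & general & cardinality & $1/2-\epsilon$ & $O_\epsilon(k)$\\
\cite{nvz} & streaming & general & matroid & $1/2-\epsilon$ & $\tilde O_\epsilon(k)$\\
\hline
Thms.~\ref{thm:main}, \ref{thm:stream} & both & general & matroid & $1-1/e-\epsilon$ & $2^{O_\epsilon(k)}$\\
Thm.~\ref{thm:card} & shortlist & general & cardinality & $1/2+c$ & $O(k)$\\
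\hline
\end{tabular}
\caption{``Both'' means the shortlist and streaming models. The algorithm of \cite{alaluf} also allows adversarial order.}\label{tab}
\end{table}

Rubinstein and Zhao \cite{rz} show that if $n=2^{o(k)}$, a random order streaming algorithm needs memory $\Omega(n/k^2)$ to achieve $1/2+\epsilon$ under a cardinality constraint. So the memory in Theorem~\ref{thm:stream} cannot be subexponential, and Theorem~\ref{thm:card} separates the two models. Their bound does not imply Theorem~\ref{thm:hard}, because a shortlist algorithm may keep querying the items it has rejected.

Offline, Nematollahi, Vladu and Zhao \cite{nvz} obtained $1-1/e-\epsilon$ for non-negative submodular functions over a matroid in time $2^{\tilde O_\epsilon(k)}n$; see \cite{inter} for matroid intersections. Two ideas behind our algorithm already appear in their work: guessing optimal items from a small pool, and using every other item with only small probability. An offline algorithm can fetch an optimal item whenever that item becomes useful. Ours sees each item once, possibly before it is useful.

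We also borrow the following tools. Random slots, and conditioning only on the items kept so far, come from \cite{ass}. Our subroutine uses the exchange rule of \cite{ck,cgq}, and we bound the number of items that it lets through by the sampling argument of \cite{kkt}. Valuing a solution by a random sample of it, at a rate that grows with time, is due to Ganz Rozenman, Kulik, Schwartz and Singh \cite{gkss}. Buchbinder, Feldman, Liu and Sarkar \cite{bfls} applied this to random order streams with monotone functions. In our potential function, optimal items are exempt from the sampling and are contracted in the matroid. This lets one chance to catch each of them suffice.

\subsection{Organization}

Section~\ref{sec:alg} presents the algorithm and bounds its shortlist. Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Sections~\ref{sec:stream} and~\ref{sec:hard} prove Theorems~\ref{thm:stream} and~\ref{thm:hard}. The appendix contains the algorithm and the proof for Theorem~\ref{thm:card}.

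\section{Algorithm description}\label{sec:alg}

Set $\gamma=1/\lceil10/\epsilon\rceil$, $L=\gamma^{-2}$ and $\delta=1/L=\gamma^2$.

\begin{definition}[Slots and windows]\label{def:slots}
Cut the input into consecutive slots $W_0,s_1,c_1,\dots,s_L,c_L$. Their lengths are drawn from the multinomial distribution with $n$ trials and the following probabilities: $\gamma$ for $W_0$, $\gamma^4$ for each \emph{scouting slot} $s_i$, and $(1-\gamma-\gamma^2)/L$ for each \emph{collecting slot} $c_i$. Window $i$ consists of $s_i$ and $c_i$. We identify a slot with its set of items and write $\Gamma=s_1\cup\dots\cup s_L$.
\end{definition}

The slot $W_0$ only fixes a scale. Chekuri, Gupta and Quanrud \cite{cgq} give a deterministic single-pass constant-factor approximation for maximizing a non-negative submodular function over a matroid. It stores $O(k\log k)$ items and spends $\mathrm{poly}(k)$ time per item. Running it on $W_0$ gives a number $v$ with
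\[
\OPT(W_0)/\kappa\le v\le\OPT(W_0),
\]
where $\kappa$ is an absolute integer constant. Put
\[
\tau=\gamma\delta v/k,\qquad a=\kappa k/\gamma^3,\qquad N=\gamma^{-3}\big(k+(a+1)\gamma^{-4}\big)=O(k/\gamma^{10}).
\]

The algorithm runs many \emph{threads} in parallel. A thread has a \emph{pool} $P$ of shortlisted items, and two disjoint sets $Q,C\subseteq P$ whose union is independent. One should think of $Q$ as a guess of optimal items and of $C$ as a set of substitutes for optimal items. During window $i$, the thread works in the contracted matroid $\M/Q$ with the submodular function
\begin{equation}\label{eq:g}
g(X)=\Ex\big[f\big(Q\cup C(i\delta)\cup X(\delta)\big)\big],
\end{equation}
where the two samples are independent.

In the scouting slot, the thread builds a set $G$ of items with positive weights $w_e$, and a subset $B\subseteq G$ that is independent in $\M/Q$. Let $B_\theta=\{b\in B:w_b\ge\theta\}$. The \emph{price} of an item $e\notin P$ is
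\[
\pi(e)=\sup\{\theta\ge0: B_\theta\text{ spans $e$ in }\M/Q\},\qquad \sup\emptyset=0 .
\]
So $\pi(e)=0$ if $B+e$ is independent in $\M/Q$, and $\pi(e)=\infty$ if $e$ is a loop of $\M/Q$. Otherwise $\pi(e)$ is the least weight of an item of $B$ on the circuit in $B+e$. We call $e\notin P$ \emph{attractive} if
\begin{equation}\label{eq:attr}
\Delta_g(e|G)>(1+\gamma)\pi(e)+\tau .
\end{equation}

\begin{algorithm}[h]
\caption{Window $i$ of a thread $(P,Q,C)$}\label{alg:window}
\begin{algorithmic}[1]
\State $G\gets\emptyset$, $B\gets\emptyset$
\For{each item $e$ of $s_i$ that is attractive when it arrives}
\State $w_e\gets\Delta_g(e|G)$
\State if $B+e$ has a circuit in $\M/Q$, delete from $B$ a lightest item of $B$ on that circuit
\State add $e$ to $G$, $B$ and $P$
\EndFor
\For{each attractive item $e$ of $c_i$} \Comment{$G$ and $B$ no longer change}
\State add $e$ to $P$
\EndFor
\end{algorithmic}
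\end{algorithm}

\begin{algorithm}[h]
\caption{Non-monotone submodular secretary with a shortlist}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the slot lengths, compute $v$ from $W_0$, and create one thread $(\emptyset,\emptyset,\emptyset)$.
\For{$i=1,\dots,L$}
\State Run Algorithm~\ref{alg:window} in all threads. Delete any thread whose pool is about to exceed size $N$.
\State Whenever an arriving item enters some pool, add it to the shortlist $A$.
\State At the end of the window, replace each thread $(P,Q,C)$ by all threads $(P,Q',C')$ in which $Q',C'\subseteq P$ are disjoint and $Q'\cup C'$ is independent.
\EndFor
\State Return the best set $A^*=Q\cup C$ among the threads, or $\emptyset$ if none is left.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:size}
Algorithm~\ref{alg:main} creates $(1/\epsilon)^{O(k/\epsilon^2)}$ threads, and its shortlist has size $(1/\epsilon)^{O(k/\epsilon^2)}$. It runs in time $2^{O_\epsilon(k)}n$.
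\end{prop}
\begin{proof}
A thread has at most $\sum_{j\le k}2^j\binom Nj\le(2eN/k)^k=(1/\epsilon)^{O(k)}$ successors. There are $L=O(1/\epsilon^2)$ generations, and each thread shortlists at most $N$ items. To test \eqref{eq:attr}, a thread evaluates $g$ exactly with $2^{O(N)}$ value queries, and finds the price with $O(k)$ independence queries.
\end{proof}

\section{Bounding the competitive ratio (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

\paragraph{Proof overview.}
We follow one line of threads, chosen with knowledge of $S^*$, which we call the \emph{guided thread}. It keeps $Q\subseteq S^*$ and $C\subseteq\Gamma$. Few items lie in $\Gamma$, so adding its solution to $S^*$ loses little value. This takes the place of monotonicity (Lemma~\ref{lem:harmless}).

In each window, an optimal item that is attractive is caught with probability at least $\delta$, and one that is not attractive has a substitute in $B$. Together these items form a good set to insert (Lemma~\ref{lem:direction}). We measure progress by $\Ex[f(Q\cup C(i\delta))]$. Raising the sampling rate from $(i-1)\delta$ to $i\delta$ pays exactly for deleting a $1/i$ fraction of $C$, which makes room for the insertion (Lemma~\ref{lem:update}). This gives the usual greedy recurrence. We ignore the limit $N$ on the pool until Section~\ref{sec:cap}.

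\subsection{Preliminaries}

Let $h$ be submodular, and let $T$ be a random set with $\Pr[e\in T]=x_e$ and arbitrary correlations. A theorem of Lov\'asz \cite{lovasz} states that $\Ex[h(T)]\ge\int_0^1h(\{e:x_e\ge\lambda\})\,d\lambda$. We use two immediate consequences.

\begin{lemma}\label{lem:lovasz}
(a) If $T\subseteq X$ contains each item of $X$ with probability $p$, then $\Ex[h(T)]\ge(1-p)h(\emptyset)+p\,h(X)$.

(b) If $h\ge0$, and $T$ contains each item of $X$ with probability at least $p$ and each other item with probability at most $p'$, then $\Ex[h(T)]\ge(p-p')h(X)$.
\end{lemma}

The next coupling is the one behind residual random greedy \cite{bfns}.

\begin{lemma}\label{lem:exchange}
Let $I,J$ be disjoint independent sets of a matroid, and let $p\in[0,1]$. There are jointly distributed sets $I'\sim I(p)$ and $J'\sim J(p)$ such that $(I\setminus I')\cup J'$ is always independent.
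\end{lemma}
\begin{proof}
Pad the smaller set with new free elements and truncate the matroid, so that $I$ and $J$ are bases of the same size $m$. Start with $Z=I$. By Brualdi's theorem \cite{brualdi}, there is a bijection $\phi:J\setminus Z\to Z\setminus J$ such that $Z-\phi(e)+e$ is a base for every $e\in J\setminus Z$. Make this exchange for a uniformly random $e$, and repeat with the new $Z$. The elements of $J$ enter in uniformly random order, and the elements of $I$ leave in uniformly random order. Stop after an independent $\mathrm{Binomial}(m,p)$ number of steps, and drop the padding.
\end{proof}

The last preliminary lemma bounds the number of items that pass a test learned from a sample, as in \cite{kkt}.

\begin{lemma}\label{lem:sampling}
Let items have a fixed order and lie in a slot independently, all but at most $m$ of them with probability at least $p$. A rule scans the slot in order and accepts each \emph{eligible} item. Suppose that eligibility is determined by the items accepted so far and, once lost, is never regained. Let $G$ be the accepted set. Let $H$ be the set of unaccepted items, in the slot or not, that are eligible at the end. Then, for every integer $t\ge0$,
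\[
\Ex\big[(|G|+|H|)\,\mathbf 1(|G|\le t)\big]\le m+(t+1)/p .
\]
\end{lemma}
\begin{proof}
Go through all items in order. If an item is eligible at its turn, test whether it lies in the slot. This reproduces the run. Stop after $t+1$ successes. Each test of a non-exceptional item succeeds with conditional probability at least $p$, so the expected number of tests is at most $m+(t+1)/p$. If $|G|\le t$, every item of $G\cup H$ has been tested.
\end{proof}

\subsection{Some useful properties of the windows}

The input can be generated as follows. Each item chooses its slot independently, with the probabilities of Definition~\ref{def:slots}. Each slot is then ordered by an independent uniformly random order $\sigma$ of $\mathcal U$. Indeed, the slot lengths are then multinomial, and by symmetry the arrival order is uniform given the lengths. Define
\[
O=S^*\setminus(W_0\cup\Gamma).
\]

\begin{lemma}\label{lem:harmless}
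(a) $\Pr[\OPT(\Gamma)>\OPT(W_0)]\le\gamma$.

(b) For every random set $X\subseteq\Gamma$, however it depends on the input, $\Ex[f(O\cup X)]\ge(1-2\gamma)\OPT$.
\end{lemma}
\begin{proof}
An item lies in $\Gamma$ with probability $\gamma^2$. Split $W_0$ at random into $1/\gamma$ parts. These parts and $\Gamma$ are exchangeable, so $\Gamma$ has a strictly larger optimum than all the parts with probability at most $\gamma$. This proves (a). For (b), apply Lemma~\ref{lem:lovasz}(b) to $S^*$ with $p=1-\gamma-\gamma^2$ and $p'=\gamma^2$.
\end{proof}

The \emph{history} at a given moment consists of $\sigma$, $W_0$ and $O$, the items in the pool of the guided thread with their slots, and the private coins that the guided thread has used so far. All choices of the guided thread will be functions of the history.

\begin{lemma}\label{lem:history}
Given the history at the end of a slot, the items outside $W_0\cup P$ choose their slots independently. Each such item of $O$ lies in any given later collecting slot with probability at least $\delta$. Each such item outside $S^*$ lies in any given later scouting slot with probability at least $\gamma^4$.
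\end{lemma}
\begin{proof}
Given only $\sigma$, $W_0$, $O$ and the coins, the choices are independent and the bounds hold. In particular, an item of $O$ is uniform over the $L$ collecting slots.

Now fix a possible record of pool items and their slots. For an item $e$ outside the record, call a past slot \emph{forbidden} if the thread would take $e$ in that slot, given the entries of the record that precede this position. By induction over the positions, the run produces the record exactly when the recorded items lie in their recorded slots and no other item lies in a slot forbidden for it. This is a product event. Conditioning on it keeps the choices independent, and it removes only past slots from the range of an unrecorded item.
\end{proof}

We write $w(X)=\sum_{e\in X}w_e$.

\begin{lemma}\label{lem:scout}
The following hold in every scouting slot.
\begin{enumerate}
\item[(a)] $g(X)-g(\emptyset)\ge w(X)$ for all $X\subseteq G$, with equality for $X=G$.
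\item[(b)] $\gamma\,w(G\setminus B)+\tau|G|\le w(B)\le\OPT(\Gamma)$.
\item[(c)] An item that is not attractive does not become attractive later in the slot.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by adding the items of $X$ in order of arrival and using submodularity.

Accepting $e$ raises $w(B)$ by $w_e-\pi(e)>\gamma\pi(e)+\tau$. Here $\pi(e)$ is the weight of the deleted item, or $0$ if there is none. Summing gives the first inequality of (b). For the second, $w(B)\le g(B)-g(\emptyset)\le\Ex[f(B(\delta))]-f(\emptyset)\le\OPT(\Gamma)$.

For (c), the left side of \eqref{eq:attr} can only decrease, so it suffices to show that the span of each $B_\theta$ never shrinks. Suppose $e$ replaces $b$. If $w_b<\theta$, then $B_\theta$ loses nothing. If $w_b\ge\theta$, then the whole circuit, including $e$, has weights at least $\theta$, so the new $B_\theta$ spans $b$.
\end{proof}

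\subsection{Bounding the value of the guided thread}

We define the guided thread inductively. Its sets after window $i$ are $Q_i\subseteq O$ and $C_i\subseteq s_1\cup\dots\cup s_i$, with $Q_0=C_0=\emptyset$. Its potential is
\[
\Phi_i=\Ex\big[f\big(Q_i\cup C_i(i\delta)\big)\big],
\]
where the expectation is over the sample only. Thus $\Phi_L=f(Q_L\cup C_L)$.

Fix a window $i$ and the history $\mathcal H$ at the end of $s_i$. Write $Q=Q_{i-1}$ and $C=C_{i-1}$, and let $P,G,B,\pi$ have their current values. Partition $O\setminus Q$ into the set $R$ of items that are in $P$ or attractive, and the set $D$ of all other items. These sets are determined by $\mathcal H$. They are disjoint from $\Gamma$, and hence from $G$ and $C$.

\begin{lemma}\label{lem:direction}
There is a set $J\subseteq R\cup B$, determined by $\mathcal H$ and independent in $\M/Q$, and a random set $X_i\subseteq\Gamma$, such that
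\[
g(J)-g(\emptyset)\ge\delta\Big(\Ex[f(O\cup X_i)\mid\mathcal H]-g(\emptyset)-4\gamma\OPT\Big).
\]
\end{lemma}
\begin{proof}
If $w(B)\ge\delta\OPT$, take $J=B$ and $X_i=\emptyset$, and use Lemma~\ref{lem:scout}(a) and $f(O)\le\OPT$. So assume $w(B)<\delta\OPT$. By Lemma~\ref{lem:scout},
\begin{equation}\label{eq:small}
g(G)-g(\emptyset)=w(G)\le(1+1/\gamma)w(B)\le2\gamma\OPT .
\end{equation}

Let $B'\subseteq B$ be chosen by the greedy algorithm, in order of decreasing weight, in the matroid $\M/(Q\cup R)$. Put $J=R\cup B'$. For $\theta>0$, the number of items of $B'$ with weight at least $\theta$ equals the rank of $B_\theta$ in this matroid. The items $o\in D$ with $\pi(o)\ge\theta$ are independent in this matroid and are spanned by $B_\theta$, so their number is at most that rank. Integrating over $\theta$ gives $\sum_{o\in D}\pi(o)\le w(B')$.

No item of $D$ is attractive, and $v\le\OPT$. Therefore
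\[
\sum_{o\in D}\Delta_g(o|G)\le(1+\gamma)w(B')+k\tau\le w(B')+2\gamma\delta\OPT .
\]
By Lemma~\ref{lem:scout}(a) and submodularity,
\[
g(J)-g(\emptyset)\ge w(B')+\Delta_g(R|G)\ge\Delta_g(O\setminus Q\,|\,G)-2\gamma\delta\OPT .
\]
Let $X_i=C(i\delta)\cup G(\delta)$, with fresh samples. Applying Lemma~\ref{lem:lovasz}(a) to the sample $(O\setminus Q)(\delta)$ gives
\[
\Delta_g(O\setminus Q\,|\,G)\ge\delta\big(\Ex[f(O\cup X_i)\mid\mathcal H]-g(G)\big).
\]
Combining the last two inequalities with \eqref{eq:small} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:update}
At the end of window $i$, the guided thread can choose a successor $(P,Q_i,C_i)$ with $Q_i\subseteq O$ and $C_i\subseteq s_1\cup\dots\cup s_i$ such that
\[
\Ex[\Phi_i\mid\mathcal H]\ge\Phi_{i-1}+g(J)-g(\emptyset).
\]
\end{lemma}
\begin{proof}
We first describe an experiment that ignores the arrivals. Apply Lemma~\ref{lem:exchange} in $\M/Q$ to the disjoint sets $C$ and $J$, with $p=1/i$. This gives $C'\sim C(1/i)$ and $J'\sim J(1/i)$ such that $Q\cup(C\setminus C')\cup J'$ is independent in $\M$. Let $R'=(J'\cap R)(i\delta)$, so that $R'\sim(J\cap R)(\delta)$. Set
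\[
Q_i=Q\cup R',\qquad C_i=(C\setminus C')\cup(J'\setminus R).
\]
These sets are disjoint, their union is independent, and $C_i$ lies in the pool.

We must also ensure that $R'$ lies in the pool. By Lemma~\ref{lem:history}, given $\mathcal H$, the items $o\in J\cap R$ are in the pool at the end of the window independently, with probabilities $\rho_o\ge\delta$. (An item already in $P$ has $\rho_o=1$.) Using private coins, keep each one that is in the pool with probability $\delta/\rho_o$. The resulting set has the law $(J\cap R)(\delta)$. Declare it to be $R'$, and draw $(C',J')$ from their conditional law given $R'$. This realizes the experiment inside the pool.

To evaluate $\Phi_i$, take fresh samples $\tilde C=C(i\delta)$ and $(J'\setminus R)(i\delta)$, and put $\tilde J=R'\cup(J'\setminus R)(i\delta)$. Then $Q_i\cup C_i(i\delta)$ has the law of $Q\cup(\tilde C\setminus C')\cup\tilde J$. Since $\tilde J$ is disjoint from $Q\cup\tilde C$, submodularity gives
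\[
f\big(Q\cup(\tilde C\setminus C')\cup\tilde J\big)\ge f\big(Q\cup(\tilde C\setminus C')\big)+\Delta_f(\tilde J\,|\,Q\cup\tilde C).
\]
The set $\tilde C\setminus C'$ is a sample of $C$ at rate $i\delta(1-1/i)=(i-1)\delta$, so the first term has expectation $\Phi_{i-1}$. The set $\tilde J$ has the law $J(\delta)$ and is independent of $\tilde C$. By \eqref{eq:g}, the second term has expectation $g(J)-g(\emptyset)$.
\end{proof}

\begin{prop}\label{prop:guided}
$\Ex[f(Q_L\cup C_L)]\ge(1-1/e-8\gamma)\OPT$.
\end{prop}
\begin{proof}
Sampling $C(i\delta)$ again at rate $1-1/i$ gives $C((i-1)\delta)$. By Lemma~\ref{lem:lovasz}(a), $\Phi_{i-1}\ge(1-1/i)g(\emptyset)$. Since $Q\cup C$ is independent, $g(\emptyset)\le\OPT$, and so $g(\emptyset)\le\Phi_{i-1}+\OPT/i$.

Combine this with Lemmas~\ref{lem:direction} and~\ref{lem:update}, take expectations over the whole input, and apply Lemma~\ref{lem:harmless}(b) to $X_i$. We obtain
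\[
\Ex[\Phi_i]\ge(1-\delta)\,\Ex[\Phi_{i-1}]+\delta\,(1-6\gamma-1/i)\,\OPT .
\]
Now $\Phi_0\ge0$, $(1-\delta)^L\le1/e$, and $\delta\sum_{i\le L}1/i\le\gamma^2(1+2\ln(1/\gamma))\le2\gamma$. Hence
\[
\Ex[\Phi_L]\ge(1-1/e)(1-6\gamma)\OPT-2\gamma\OPT.\qedhere
\]
\end{proof}

\subsection{Bounding $\Ex[f(A^*)]/\OPT$}\label{sec:cap}

\begin{lemma}\label{lem:pool}
The final pool of the guided thread has more than $N$ items with probability at most $2\gamma$.
\end{lemma}
\begin{proof}
Let $G_i$ be the set $G$ at the end of $s_i$, and let $H_i$ be the set of items outside $W_0$ that are attractive at that moment. The pool grows by at most $|G_i|+|H_i|$ in window $i$.

By Lemma~\ref{lem:harmless}(a), $\OPT(\Gamma)\le\kappa v$ with probability at least $1-\gamma$. In that case Lemma~\ref{lem:scout}(b) gives $|G_i|\le a$ for all $i$. (If $v=0$, it gives $w(B)=0$, so $G_i$ is empty.)

Given the history before $s_i$, Lemmas~\ref{lem:history} and~\ref{lem:scout}(c) allow us to apply Lemma~\ref{lem:sampling}, with the items of $S^*$ as the exceptions. Thus
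\[
\Ex\big[(|G_i|+|H_i|)\,\mathbf 1(|G_i|\le a)\big]\le k+(a+1)\gamma^{-4}=\gamma N/L .
\]
Sum over $i$ and apply Markov's inequality. The probability that all $|G_i|\le a$ and the pool exceeds $N$ is at most $\gamma$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
If the pool of the guided thread never exceeds $N$, then the guided thread is one of the threads of Algorithm~\ref{alg:main}, and $f(A^*)\ge f(Q_L\cup C_L)$. Otherwise we lose at most $\OPT$. By Proposition~\ref{prop:guided} and Lemma~\ref{lem:pool},
\[
\Ex[f(A^*)]\ge(1-1/e-10\gamma)\OPT\ge(1-1/e-\epsilon)\OPT .
\]
Proposition~\ref{prop:size} bounds the shortlist and the running time. \qed

\section{Streaming (Proof of Theorem~\ref{thm:stream})}\label{sec:stream}

Algorithm~\ref{alg:main} never returns to a rejected item. In $W_0$ it runs a streaming algorithm and retains only $v$. After that, every query of a thread involves only its pool and the current item. A thread stores $O(N)$ items and numbers, and it evaluates $g$ by enumerating subsets one at a time. The slot lengths take $2L+1$ counters. Proposition~\ref{prop:size} therefore bounds the memory by $(1/\epsilon)^{O(k/\epsilon^2)}$, and the output is the same set $A^*$. \qed

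\section{Impossibility Result (Proof of Theorem~\ref{thm:hard})}\label{sec:hard}

We give the items labels, so that a good solution needs many items with the same label. We then show that an online algorithm rarely shortlists even two such items. Directed cuts are a familiar source of hardness for non-monotone functions \cite{gv,alaluf}, and hidden groups are used in \cite{abdi} against algorithms without a shortlist.

Fix integers $r,\Lambda\ge2$, and let $n_j=\Lambda^{r-j}$ for $1\le j\le r$. Take $\sum_jn_j\le\Lambda^r$ labels. Assign them multiplicities $\mu_Z\in\{1,\dots,r\}$ uniformly at random, subject to exactly $n_j$ labels having multiplicity $j$. Place the labels uniformly at random on $\sum_jjn_j$ items, called \emph{locks}, so that $\mu_Z$ locks carry the label $Z$. The algorithm learns the label of a lock when that lock arrives.

\begin{lemma}\label{lem:hide}
An algorithm with a shortlist of size $\eta$ shortlists two locks with the same label with probability at most $\eta\,2^{r+1}/\Lambda$.
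\end{lemma}
\begin{proof}
Fix the arrival order and the coins of the algorithm. Condition on the labels seen up to and including some lock. Let $t_{Z'}$ be the number of times that label $Z'$ has been seen. Let $Z$ be the current label and $j=t_Z$. The posterior probability of $\mu$ is proportional to $W(\mu)=\prod_{Z'}(\mu_{Z'})_{t_{Z'}}$, where $(x)_t$ is the falling factorial.

Suppose $W(\mu)>0$ and $\mu_Z=j'>j$. Exchange the multiplicities of $Z$ and of any one of the $n_j$ labels $Z'$ with $\mu_{Z'}=j$. This multiplies $W$ by
\[
\frac{(j)_j}{(j')_j}\cdot\frac{(j')_{t_{Z'}}}{(j)_{t_{Z'}}}\ge\binom{j'}{j}^{-1}\ge2^{-r}.
\]
Each assignment with $\mu_Z=j$ results from at most $n_{j'}$ such exchanges. So the posterior probability of $\mu_Z=j'$ is at most $2^rn_{j'}/n_j$. Summing over $j'>j$, the label $Z$ appears again with probability at most $2^{r+1}/\Lambda$.

The decision on the current lock depends only on the labels seen so far. Hence the expected number of shortlisted locks whose label appears again later is at most $\eta\,2^{r+1}/\Lambda$.
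\end{proof}

Let $q=\lceil2/\epsilon\rceil$, $r=q^3$ and $\ell=\lfloor(k-r)/q\rfloor$. Besides the locks, the instance has a set $K=[\ell]\times[q]$ of $q\ell$ \emph{keys}, whose identities are revealed on arrival. We view a word $Z\in[q]^\ell$ as the set of $\ell$ keys $\{(i,Z_i)\}$.

By Hoeffding's inequality, a random word agrees with a given word in more than $(1+q^{-2})\ell/q$ positions with probability at most $\exp(-2\ell/q^6)$. Choosing words greedily, we find at least $\exp(2\ell/q^6)$ words whose pairwise intersections have size at most $(1+q^{-2})\ell/q$. Use them as labels, with $\Lambda=\lfloor\exp(2\ell/q^9)\rfloor$.

A set is independent if it has at most $r$ locks, so the rank is $q\ell+r\le k$. For a set $X$ of keys and a set $Y$ of locks, define
\[
f(X\cup Y)=\frac{|X|}{q\ell}+\frac1{r\ell}\sum_{y\in Y}|Z_y\setminus X| ,
\]
where $Z_y$ is the label of $y$. This is a non-negative modular function plus a directed cut function. All queries on arrived items can be answered from the revealed labels.

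One label $Z$ has $r$ locks. These locks together with $K\setminus Z$ give $\OPT\ge2-1/q$. Every independent set has value at most $2$.

\begin{lemma}\label{lem:distinct}
If $|Y|\le r$ and the locks of $Y$ have distinct labels, then $f(X\cup Y)\le1+\sqrt2/q$ for all $X\subseteq K$.
\end{lemma}
\begin{proof}
For a key $x$, let $\lambda_x=\frac qr|\{y\in Y:x\in Z_y\}|$. Then $f(X\cup Y)$ is at most the average of $\max(1,\lambda_x)$ over all keys. The average of $\lambda_x$ is $s=|Y|/r\le1$. The average of $\lambda_x^2$ is
\[
\frac{q}{r^2\ell}\sum_{y,y'\in Y}|Z_y\cap Z_{y'}|\le\frac qr+(1+q^{-2})s^2 .
\]
So the variance of $\lambda_x$ is at most $2/q^2$. The claim follows from $\max(1,\lambda_x)\le1+|\lambda_x-s|$ and the Cauchy--Schwarz inequality.
\end{proof}

Suppose $\eta\le\Lambda/(q\,2^{r+3})$. For large $k$, this holds whenever $\eta\le2^{c_\epsilon k}$, with a suitable $c_\epsilon=\Omega(\epsilon^{10})$. By Lemmas~\ref{lem:hide} and~\ref{lem:distinct},
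\[
\Ex[\OPT(A)]\le1+\frac{\sqrt2}q+\frac2{4q}\le1+\frac2q .
\]
Hence on some fixed instance the ratio is at most $(1+2/q)/(2-1/q)\le1/2+2/q\le1/2+\epsilon$. \qed

\begin{remark}\label{rem:opt}
For completeness, we check that the constant in Theorem~\ref{thm:main} is optimal; for algorithms without a shortlist this bound appears in \cite{abdi}. Take $r=k$, no keys, and the cardinality constraint $k$. Use the monotone submodular function $f(Y)=1-\prod_Z(1-y_Z/k)$, where $y_Z$ is the number of locks of $Y$ with label $Z$. Then $\OPT=1$, while $k$ locks with distinct labels have value $1-(1-1/k)^k$. Let $\Lambda\to\infty$ in Lemma~\ref{lem:hide}. It follows that no shortlist of size independent of $n$ gives a ratio above $1-(1-1/k)^k$.
\end{remark}

\appendix
\section{Appendix: a linear shortlist (Proof of Theorem~\ref{thm:card})}

We begin, as in \cite{rz}, with a greedy solution on a small sample and the items that would have beaten it. This is stuck at $1/2$ only if a very small set of optimal items carries about half of the optimal value. In that case there are few enough candidates for this set that we can test all of them on the first half of the input, using the rejected items too. We then use a successful candidate on the second half.

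Let $\xi=10^{-3}$. Let $\beta$ be a sufficiently small absolute constant with $1/\beta$ an integer. In this appendix $\gamma=\beta^6$ and $L=\gamma^{-2}$, and the constants in $O(\cdot)$ error terms do not depend on $\beta$ or $k$. We assume that $k$ exceeds a sufficiently large constant depending on $\beta$. For smaller $k$, Theorem~\ref{thm:main} with $\epsilon=0.1$ gives a ratio above $0.53$ with a shortlist of constant size.

\subsection{The algorithm}

The slots are $W_0,s_1,\dots,s_L,V_1,V_2$, in this order. The slots $W_0$ and $s_i$ have probabilities $\gamma$ and $\gamma^4$, and $V_1,V_2$ share the rest equally. Define $\Gamma$ and $O$ as before. Lemma~\ref{lem:harmless} still holds, with the same proof. Compute $v=\OPT(W_0)$ exactly, and set $\tau=\gamma v/k$.

\begin{enumerate}
\item \emph{Greedy.} Start with $S=\emptyset$. There is a quota of $k$ items for $s_1$, and a quota of $k$ items for $s_2,\dots,s_L$ together. During $s_i$, an item $e\notin S$ is eligible if the current quota is not used up and $\Delta_f(e|S)>(L+1-i)\tau$. Add each eligible arrival to $S$ and shortlist it.

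\item \emph{Collecting.} Let $H$ be the set of items of $V_1\cup V_2$ that were eligible at the end of some scouting slot. Membership in $H$ can be tested on arrival. Shortlist the first $2k/\gamma^7$ items of $H$.

\item \emph{Testing.} Put $u=2f(S)$ and $\theta=3u/(8k)$. For $X\subseteq H$ and $W\subseteq V_1\cup V_2$, define
\[
Z_X(W)=\max\big\{\Delta_f(Y|X\cup S)-\theta|Y|:\ Y\subseteq W\setminus H,\ |Y|\le k\big\}.
\]
At the end of $V_1$, choose a shortlisted set $X\subseteq H\cap V_1$ with $|X|\le\beta k$ and
\begin{equation}\label{eq:test}
f(X)\ge(\tfrac14-\xi)u,\qquad f(X\cup S)\ge(\tfrac12-\xi)u,\qquad Z_X(V_1)\ge(\tfrac1{16}-\xi)u .
\end{equation}
If there is no such set, skip Step 4.

\item \emph{Completing.} As in \cite{alaluf}, grow disjoint sets $G_1,\dots,G_{1/\xi}$, initially empty. Put each arrival $e\in V_2\setminus H$ into the first $G_i$ with $|G_i|<k/6$ and $\Delta_f(e|X\cup S\cup G_i)>\theta$, if there is one, and shortlist it.
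\end{enumerate}

The shortlist has size $O(k)$, since $\gamma$ and $\xi$ are absolute constants.

\subsection{The case in which greedy is stuck}

Normalize $\OPT=1$. Applying Lemma~\ref{lem:lovasz}(a) to a random $k$-subset shows that, for every set $T$,
\begin{equation}\label{eq:trim}
f(T)\le\OPT(T)\cdot\max\{1,|T|/k\}.
\end{equation}

Call the contents of $W_0,s_1,\dots,s_L$ (with their order) \emph{good} if
\[
\OPT(\Gamma)\le v,\qquad |H|\le2k/\gamma^7,\qquad f(O\cup T)\ge1-\beta^3\ \text{ for all }T\subseteq\Gamma .
\]
The first condition fails with probability at most $\gamma$, by Lemma~\ref{lem:harmless}(a). For the second, apply Lemma~\ref{lem:sampling} to each scouting slot, given the contents of the earlier slots. This gives $\Ex|H|\le L(k+1)\gamma^{-4}\le2k/\gamma^6$, so the condition fails with probability at most $\gamma$. For the third, the variable $1-\min_{T\subseteq\Gamma}f(O\cup T)$ is non-negative and has mean at most $2\gamma$, by Lemma~\ref{lem:harmless}(b). So the condition fails with probability at most $2\beta^3$. Altogether, the contents are good with probability at least $1-3\beta^3$.

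Fix good contents. This fixes $S$, $H$ and $O$, and each remaining item lies in $V_1$ or $V_2$ independently with probability $1/2$. We will show that the conditional expectation of $\OPT(A)$ is at least $1/2+\beta^2$. The theorem then follows with $c=\beta^2/2$.

Let $R=O\cap H$ and $D=O\setminus H$. All of $R\cup S$ is shortlisted, so we may assume
\begin{equation}\label{eq:stuck}
\OPT(R\cup S)<1/2+\beta^2 .
\end{equation}

\begin{lemma}\label{lem:structure}
Under \eqref{eq:stuck}, the following hold.
\begin{enumerate}
\item[(a)] $k\le|S|\le(1+\gamma)k$, and $\Delta_f(e|S)\le1/k$ for all $e\in(V_1\cup V_2)\setminus H$.
\item[(b)] $|R|=O(\beta^2k)$ and $f(R)\ge1/2-O(\beta)$.
\item[(c)] $f(X\cup S)=1/2\pm O(\beta^2)$ for every $X\subseteq R$. In particular, $u=1\pm O(\beta^2)$.
\item[(d)] $\Delta_f(D|R\cup S)\ge1/2-O(\beta^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_0$ be the set $S$ at the end of $s_1$. Each of its items added more than $v/(\gamma k)$, and $\OPT(\Gamma)\le v$, so $|S_0|\le\gamma k$. For $1\le j\le k$, let $S_j$ consist of $S_0$ and the next $j$ items added, or all of them if there are fewer. Put $w_j=f(S_j)-f(S_{j-1})\ge0$.

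We claim that $\Delta_f(e|S_{j-1})\le w_j+\tau$ for every $e\in(V_1\cup V_2)\setminus H$. If a $j$th item was added in slot $s_i$, this holds because $e$ was not eligible at the end of $s_{i-1}$, when the threshold was larger by $\tau$. If there is no $j$th item, it holds because $e$ was not eligible at the end of $s_L$.

Let $m_j$ be the largest of $0$ and the values $\Delta_f(e|S_j)$ over these items $e$. Then $m_j\le w_{j'}+\tau$ for $1\le j'\le j$. Put $d=k-|R|\ge|D|$. Using $k\tau\le\gamma$ and $f(O\cup S_j)\ge1-\beta^3$, we get
\begin{equation}\label{eq:two}
j\,m_j\le f(S_j)+\gamma,\qquad f(R\cup S_j)+d\,m_j\ge1-\beta^3 .
\end{equation}

By \eqref{eq:trim} and \eqref{eq:stuck}, both $f(S)$ and $f(R\cup S_d)$ are at most $1/2+O(\beta^2)$. Taking $j=d$ in \eqref{eq:two} gives $f(S_d)\ge1/2-O(\beta^2)$. Hence $\Delta_f(R|S)\le\Delta_f(R|S_d)\le O(\beta^2)$, and so $f(R\cup S)\le1/2+O(\beta^2)$. This gives (d).

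Taking $j=k$ in \eqref{eq:two} now gives $km_k=1/2\pm O(\beta^2)$ and $f(R\cup S)\ge1/2-O(\beta^2)$. In particular, every $w_j$ is at least $(1/2-O(\beta^2))/k$. This proves (a), and it shows that
\[
f(S)\ge\frac12-O(\beta^2),\qquad f(S_j)\le\frac j{2k}+O(\beta^2)\quad(0\le j\le k).
\]

With $j=d$, the last bound gives $|R|=k-d=O(\beta^2k)$. With $j=\lceil\beta k\rceil$, it gives $f(S_j)=O(\beta)$ and, by \eqref{eq:two}, $km_j\le1/2+O(\beta)$. Therefore $f(R)\ge f(R\cup S_j)-f(S_j)\ge1/2-O(\beta)$. This proves (b).

The upper bound in (c) follows from \eqref{eq:trim}, \eqref{eq:stuck} and (b). The lower bound then follows from
\[
f(X\cup S)+f((R\setminus X)\cup S)\ge f(R\cup S)+f(S).\qedhere
\]
\end{proof}

\subsection{Testing and completing a candidate}

We use Talagrand's inequality in the following form \cite[Section 7.7]{as}. Let $F$ be a function of independent coordinates that changes by at most $1$ when one coordinate changes. Suppose that whenever $F\ge b$, this is certified by the values of at most $k$ coordinates. Then $F$ differs from its median by more than $t\sqrt k$ with probability at most $4e^{-t^2/4}$.

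\begin{lemma}\label{lem:test}
With probability at least $0.4$, Step 3 finds a set $X$, and this set satisfies $Z_X(V_2)\ge(\frac1{16}-3\xi)u$.
\end{lemma}
\begin{proof}
Fix $X\subseteq H$. By Lemma~\ref{lem:structure}(a), moving one item between $V_1$ and $V_2$ changes $kZ_X(V_1)$ by at most $1$. A maximizing set $Y$ is a certificate of size at most $k$. The same holds for $Z_X(V_2)$, which has the same distribution. Hence
\[
\Pr\big[|Z_X(V_1)-Z_X(V_2)|>\xi\big]\le8e^{-\xi^2k/16}.
\]
Since $|H|\le2k\beta^{-42}$, there are $\exp(O(\beta\log(1/\beta))k)$ sets $X\subseteq H$ with $|X|\le\beta k$. For small $\beta$ and large $k$, a union bound shows that with probability at least $0.9$,
\begin{equation}\label{eq:uniform}
|Z_X(V_1)-Z_X(V_2)|\le\xi\quad\text{for all such }X .
\end{equation}

Consider $X_0=R\cap V_1$. It has at most $\beta k$ items, by Lemma~\ref{lem:structure}(b). Since $f(R\cap V_1)+f(R\cap V_2)\ge f(R)$, symmetry gives $f(X_0)\ge1/4-O(\beta)$ with probability at least $1/2$. By Lemma~\ref{lem:structure}(c), $X_0$ meets the second condition of \eqref{eq:test}. Splitting $D$ between the two slots and using submodularity,
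\[
Z_{X_0}(V_1)+Z_{X_0}(V_2)\ge\Delta_f(D|R\cup S)-\theta k\ge\tfrac18-O(\beta^2).
\]
Under \eqref{eq:uniform}, this gives $Z_{X_0}(V_1)\ge\frac1{16}-\frac\xi2-O(\beta^2)$, which implies the third condition.

So with probability at least $0.4$, \eqref{eq:uniform} holds and some set passes the test. Applying \eqref{eq:uniform} to the set actually chosen proves the lemma.
\end{proof}

\begin{lemma}\label{lem:complete}
If the event of Lemma~\ref{lem:test} occurs, then $\OPT(A)\ge1/2+1/200$.
\end{lemma}
\begin{proof}
Let $T=X\cup S$ and $h(Y)=\Delta_f(Y|T)-u|Y|/(4k)$. We first find a shortlisted set $Y'\subseteq V_2$ with
\[
|Y'|\le7k/6,\qquad h(Y')\ge(\tfrac1{48}-7\xi)u .
\]
If some $G_i$ reaches size $\lceil k/6\rceil$, take $Y'=G_i$. Each of its items contributes at least $u/(8k)$ to $h$.

Otherwise, let $Y$ attain $Z_X(V_2)$, and let $Y_1=Y\cap\bigcup_iG_i$. The sets $G_i$ are disjoint. Applying Lemma~\ref{lem:lovasz}(b) to $T\cup Y\cup G_i$ for a uniformly random $i$, we find an $i$ with
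\[
f(T\cup Y\cup G_i)\ge(1-\xi)f(T\cup Y)\ge f(T\cup Y)-4\xi u .
\]
The last step uses $f(T\cup Y)\le3$, which follows from \eqref{eq:trim}. Every item of $Y\setminus Y_1$ was refused by $G_i$, so its marginal value with respect to $T\cup G_i$ is at most $\theta$. For $Y'=G_i\cup Y_1$ we get
\[
\Delta_f(Y'|T)\ge\Delta_f(Y|T)-4\xi u-\theta|Y\setminus Y_1|=Z_X(V_2)+\theta|Y_1|-4\xi u .
\]
Since $\theta\ge u/(4k)$ and $|G_i|<k/6$, this gives $h(Y')\ge(\frac1{16}-7\xi-\frac1{24})u$, as required.

Split $Y'$ into two nearly equal parts. The function $h$ is submodular and $h(\emptyset)=0$. So one part $Y''$ has $h(Y'')\ge(\frac1{96}-4\xi)u$, and it has $|Y''|\le2k/3$.

Let $S'$ be a uniformly random subset of $S$ of size $k-|X|-|Y''|$. It omits at most a fraction $\gamma+\beta+|Y''|/k$ of $S$. By Lemma~\ref{lem:lovasz}(a) and \eqref{eq:test},
\[
\Ex[f(X\cup S')]\ge(\tfrac12-\xi)u-\tfrac u4\big(\gamma+\beta+|Y''|/k\big).
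\]
The set $X\cup S'\cup Y''$ is shortlisted and has $k$ items. Since $\Delta_f(Y''|X\cup S')\ge\Delta_f(Y''|T)$, its expected value is at least
\[
\big(\tfrac12-\xi-O(\beta)\big)u+h(Y'')\ge\big(\tfrac12+\tfrac1{96}-5\xi-O(\beta)\big)u\ge\tfrac12+\tfrac1{200}.\qedhere
\]
\end{proof}

In every outcome, $\OPT(A)\ge\OPT(S)\ge1/2-O(\beta^2)$, by Lemma~\ref{lem:structure} and \eqref{eq:trim}. By Lemmas~\ref{lem:test} and~\ref{lem:complete}, the conditional expectation of $\OPT(A)$ is at least $1/2+0.4/200-O(\beta^2)\ge1/2+\beta^2$. This completes the proof of Theorem~\ref{thm:card}. \qed

\end{document}
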